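# The Number of Jumps Produced by Local Piecewise-Linear Kernel Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The jump-preserving procedure of Qiu (2003) fits a line on each side of a given point and keeps the one with the smaller weighted residual sum of squares. We ask whether one jump of the regression function appears as one jump of the fitted curve. We assume an equally spaced design, i.i.d. errors with variance $\sigma^2$, a continuous density and all moments, a kernel of Epanechnikov type, and a nonrandom bandwidth in a polynomial range. A jump of size $d$ is then reproduced as an odd number of full-size jumps, and we find the asymptotic law of this number. The mean of that law is $1+4\sigma^2/d^2$ for all such kernels, bandwidths and errors. Consequently the fitted curve is consistent in the Skorokhod metric only if the regression function has no jumps. If the curve is read at the design points only, or if mean squares replace sums of squares, there is a sharp threshold: for errors with a positive density, Skorokhod consistency holds if and only if every jump has size at least $2\sigma$. A majority vote among neighboring choices, with no new tuning parameter, is strongly Skorokhod consistent whatever the jump sizes.

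**Key Words:** Jump-preserving curve fitting; Level crossings; Local limit theorem; Nonparametric regression; Random walk; Skorokhod metric.

## 1 Introduction

A curve fitted by a jump-preserving smoother is often inspected to learn how many times, where, and by how much the mean response changed. For this purpose it is not enough that jumps escape blurring. Each true jump should also come out as one fitted jump. This article examines whether it does for the procedure of Qiu (2003).

We work with the model

$$y_i=f(i/n)+\epsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$

where the errors are i.i.d. with mean 0 and variance $\sigma^2$. At a point $x$, Qiu's estimator $\widehat f(x)$ is the left or the right local linear fit with bandwidth $h_n$, whichever has the smaller weighted residual sum of squares (RSS). The choice is made separately at each $x$. Nothing prevents the curve from passing to the new level, returning to the old one, and passing to the new level again.

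Qiu's uniform consistency results cannot detect such behavior, since they omit an interval of length proportional to $h_n$ around each jump. Some omission is unavoidable in the uniform norm, because the data do not determine the exact position of a jump. A criterion that covers the whole design space is the Skorokhod distance (Billingsley 1968)

$$\Delta(g,f)=\inf_\lambda\ \max\Big\{\sup_x|\lambda(x)-x|,\ \operatorname*{ess\,sup}_x|g(x)-f(\lambda(x))|\Big\}, \tag{1.2}$$

where $\lambda$ ranges over the increasing homeomorphisms of $[0,1]$. It tolerates a slight displacement of a jump, but neither blurring nor repetition. We use the essential supremum so that values at isolated points play no role.

Our conditions, stated in Section 2, ask for errors with a continuous density and all moments, a kernel that is positive at its center and vanishes at its ends, and a nonrandom bandwidth in a polynomial range. Under them we obtain the following results.

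1. A jump of size $d$ is never blurred, but it is repeated a random odd number of times. The asymptotic law of this number has mean $1+4\sigma^2/d^2$. Thus $\Delta(\widehat f,f)\to0$ in probability if and only if $f$ is continuous.
2. Two common variants, which evaluate the fit only at design points or compare residual mean squares, are Skorokhod consistent when all jumps have size at least $2\sigma$. If the error density is positive, a single smaller jump makes them inconsistent.
3. A majority vote among neighboring choices removes the repetitions for all jump sizes.

For piecewise twice differentiable $f$ and $h_n=O(n^{-1/5})$, we also find the exact order and constant of the total number of changes between the left and right fits.

The comparison of one-sided fits goes back to McDonald and Owen (1986) and Hall and Titterington (1992). Gijbels, Lambert and Qiu (2007) compared residual mean squares and added a two-sided fit to reduce the roughness of $\widehat f$ in continuity regions. Čížek and Koo (2021) extended this approach to varying-coefficient models with dependent, heteroscedastic errors. The theory for these estimators concerns the error at a given point, or uniformly away from the jumps. To our knowledge it does not address the number of fitted jumps.

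Procedures that first locate the jumps and then smooth between them (Müller 1992; Loader 1996) control that number by construction. The use of the Skorokhod metric in regression is due to Boysen *et al.* (2009), who proved that jump-penalized least squares with step functions is strongly consistent in it under sub-Gaussian errors. Random walks are also familiar in change-point estimation, where a location estimator converges to the position of the extremum of a two-sided walk (Yao and Au 1989; Loader 1996). The walk in this article is a different one, and we count its crossings of a level. The viewpoint is that of nonlinear renewal theory (Lai and Siegmund 1977), although our proofs use a local limit theorem instead.

Section 2 defines the estimators and explains why jumps are repeated. Section 3 states the main results, and Section 4 treats the majority vote. Section 5 evaluates the formulas for normal errors. Remarks follow in Section 6, and the proofs are in the Appendix.

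## 2 The Fitted Curve and Its Switches

Let $K$ be the kernel and put $N=nh_n/2$. We use the following conditions.

**(C1)** $f$ is right-continuous with left limits on $[0,1]$ and is continuous at 1. It may have infinitely many jumps.

**(C2)** The errors are i.i.d. with mean 0, variance $\sigma^2$, a continuous density, and finite moments of all orders.

**(C3)** $K$ is even, positive on $(-1/2,1/2)$, zero elsewhere, and continuously differentiable on $[0,1/2]$.

**(C4)** $h_n$ is nonrandom, and $n^\alpha\le N\le n^{1-\alpha}$ for some $\alpha>0$ and all large $n$.

Normal errors, the Epanechnikov kernel and $h_n\asymp n^{-1/5}$ satisfy (C2)–(C4).

We measure position by $t=nx$ and write $k(u)=K(u/2)/K(0)$. Then $k(0)=1$ and $k(1)=0$. Define

$$R_l(t)=\min_{a_0,a_1}\sum_{i<t}\{y_i-a_0-a_1(i-t)\}^2\,k\Big(\frac{|i-t|}N\Big), \tag{2.1}$$

and define $R_r(t)$ by the same formula with the sum over $i\ge t$. Let $\widehat a_l(t)$ and $\widehat a_r(t)$ be the minimizing intercepts, and let $D=R_r-R_l$. For $N\le t\le n-N$, Qiu's estimator is

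$$\widehat f(t/n)=\begin{cases}\widehat a_l(t),&D(t)>0,\\ \widehat a_r(t),&D(t)\le0.\end{cases} \tag{2.2}$$

It equals $\widehat a_r(t)$ for $t<N$ and $\widehat a_l(t)$ for $t>n-N$. Qiu averages the two fits at a tie. Since $P\{D(t)=0\}=0$ for each $t$, this difference almost surely affects no design point and only a null set of other points.

We consider two variants, obtained by replacing the *selection function* $D$.

* The *design-point version* is $\widehat f^\circ(x)=\widehat f(\lceil nx\rceil/n)$. Its selection function is $D^\circ(t)=D(\lceil t\rceil)$.
* The *mean-square version* $\widehat f^*$ compares $R_l/w_l$ with $R_r/w_r$, where $w_l(t)$ and $w_r(t)$ are the total kernel weights in the two windows. Its selection function is $D^*=R_r-(w_r/w_l)R_l$.

A *switch* is a change of the selected side. It is *backward* if, as $t$ increases, it goes from the right fit to the left fit. For a jump point $s$ of size $d=f(s)-f(s-)\ne0$, let $M_n$, $M_n^\circ$ and $M_n^*$ be the numbers of switches of the three estimators in $|x-s|\le h_n/4$.

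The following picture, made precise in Lemma A.1, explains the results. Close to $s$, the left fit is near $f(s-)$ and the right fit is near $f(s)$. Between two design points, kernel weight moves from the left window to the right one, so $D$ rises at rate about $2\sigma^2$. At a design point $j$, the observation $y_j$ leaves the right window and enters the left one, so $D$ drops by about $\{y_j-f(s-)\}^2+\{y_j-f(s)\}^2$. Hence $D$ is a sawtooth. Its net fall in one step is about $\eta_j(-d)$ to the left of $s$ and $\eta_j(d)$ to the right, where

$$\eta_j(a)=\epsilon_j^2+(\epsilon_j+a)^2-2\sigma^2=2\Big(\epsilon_j+\frac a2\Big)^2+\frac{a^2-4\sigma^2}{2}. \tag{2.3}$$

The mean fall is $d^2$ per step, but each tooth has height $2\sigma^2$ and may carry $D$ back above zero. At the design points only the net falls are visible. By (2.3), these are nonnegative for every value of the error exactly when $|d|\ge2\sigma$.

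## 3 Number of Jumps and Skorokhod Consistency

We first show that each switch near a true jump is a jump of full size.

**Theorem 3.1** Assume (C1)–(C4). Let $s$ be a jump point and write $t=ns+\tau N$. There is a sequence $\delta_n\to0$ such that, almost surely, the following hold for each of the three estimators.

(i) For large $n$, the left fit is selected for $-1+\delta_n\le\tau\le-\delta_n$, and the right fit is selected for $\delta_n\le\tau\le1-\delta_n$.

(ii) Uniformly in $|\tau|\le\delta_n$, we have $\widehat a_l(t)\to f(s-)$ and $\widehat a_r(t)\to f(s)$.

(iii) The estimation error tends to zero uniformly in $\delta_n\le|\tau|\le1$.

The proof, given in Appendix A, is a uniform version of the argument of Qiu (2003). The theorem shows that $M_n$, $M_n^\circ$ and $M_n^*$ count the passages of the fitted curves between the levels $f(s-)$ and $f(s)$.

To describe their laws, fix $a\ne0$ and let $S_0=0$ and $S_i=\eta_1(a)+\dots+\eta_i(a)$. Put

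$$\chi(z,z')=I(0<z<2\sigma^2),\qquad \chi^\circ(z,z')=I(z<0<z').$$

For $r\ge1$ define

$$q_r(a)=\frac1{a^2}\int_{-\infty}^{\infty}P\Big\{\chi(z,z-S_1)=1,\ \sum_{i\ge0}\chi(z-S_i,z-S_{i+1})=r\Big\}\,dz, \tag{3.1}$$

and define $q_r^\circ(a)$ in the same way from $\chi^\circ$. These numbers involve neither the kernel nor the bandwidth. We write $x^-=\max(-x,0)$.

**Theorem 3.2** Assume (C1)–(C4), and let $s$ be a jump point of size $d$. There are numbers $\pi_n\in[0,1]$ such that, for every $r\ge1$,

$$P(M_n\ge2r+1)=\pi_nq_r(d)+(1-\pi_n)q_r(-d)+o(1). \tag{3.2}$$

The same formula with $q_r^\circ$ holds for both $M_n^\circ$ and $M_n^*$. One can take $\pi_n=1/2$ if the errors are symmetric. One can also do so if $f$ has a bounded second derivative on each side of $s$ and $h_n=O(n^{-1/5})$.

Along any subsequence on which $\pi_n\to\pi_0$, the count $M_n$ converges in law to an odd random variable $M$, and both $M_n^\circ$ and $M_n^*$ converge in law to an odd random variable $M^\circ$. Their means are

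$$EM=1+\frac{4\sigma^2}{d^2}, \tag{3.3}$$

$$EM^\circ=1+\frac{2}{d^2}\big\{\pi_0E\eta_1(d)^-+(1-\pi_0)E\eta_1(-d)^-\big\}. \tag{3.4}$$

The proof is in Appendices B and C. Formula (3.3) has the form of Blackwell's (1953) renewal theorem. A walk with drift $d^2$ visits a distant interval of length $2\sigma^2$ on average $2\sigma^2/d^2$ times, and each visit adds two jumps to the curve.

For large jumps the entire law is free of the error distribution. If $|d|\ge2\sqrt2\,\sigma$, then $\eta_i(\pm d)\ge2\sigma^2$ by (2.3), so the walk in (3.1) cannot visit $(0,2\sigma^2)$ twice. Hence

$$P(M_n=3)\to\frac{2\sigma^2}{d^2},\qquad P(M_n=1)\to1-\frac{2\sigma^2}{d^2}. \tag{3.5}$$

We can now decide when the fitted curves are consistent in the distance (1.2).

**Theorem 3.3** Assume (C1)–(C4).

(i) $\Delta(\widehat f,f)\to0$ in probability if and only if $f$ is continuous.

(ii) If every jump of $f$ has $|d|\ge2\sigma$, then $\Delta(\widehat f^\circ,f)\to0$ and $\Delta(\widehat f^*,f)\to0$ in probability. If every jump has $|d|>2\sigma$, the first convergence is almost sure.

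(iii) If the error density is everywhere positive and some jump has $|d|<2\sigma$, then neither $\Delta(\widehat f^\circ,f)$ nor $\Delta(\widehat f^*,f)$ tends to zero in probability.

The proof is in Appendix D. The threshold compares the jump with the noise in a single observation. It does not decrease with $n$, although each fit averages a growing number of observations.

When $\pi_n=1/2$ and $|d|<\sqrt2\,\sigma$, positivity of the density is not needed in (iii). Indeed,

$$\min\{\eta_1(d),\eta_1(-d)\}=2\epsilon_1^2-2|d||\epsilon_1|+d^2-2\sigma^2$$

is convex in $|\epsilon_1|$ and negative at $|\epsilon_1|=0$ and $|\epsilon_1|=\sigma$. Since $P(|\epsilon_1|\le\sigma)>0$, formula (3.4) gives $EM^\circ>1$, which is all that the proof requires.

The estimator of Gijbels, Lambert and Qiu (2007) has the same repetitions as $\widehat f^*$. It uses the two-sided fit unless that fit's residual mean square exceeds the smaller one-sided value by more than a threshold, and otherwise it equals $\widehat f^*$. For $|\tau|\le\delta_n$ this excess tends to a positive constant, by the calculation leading to (A.6), because a step is not a line. For any threshold tending to zero, the two estimators therefore eventually coincide there.

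The last result of this section counts all switches. Let $T_n$ and $T_n^\circ$ be the numbers of switches of $\widehat f$ and $\widehat f^\circ$ in $[h_n/2,1-h_n/2]$, and let $\kappa=E\epsilon_1^4/\sigma^4$.

**Theorem 3.4** Assume (C1)–(C4). Suppose that $f$ has finitely many jumps and a bounded second derivative between them, and that $h_n=O(n^{-1/5})$. Then, in probability,

$$\sqrt{\frac{h_n}{n}}\;T_n\to\Big\{\frac{8K(0)^2}{\pi(\kappa-1)\int K^2}\Big\}^{1/2},\qquad \frac{T_n^\circ}{T_n}\to\frac{E|\epsilon_1^2-\sigma^2|}{2\sigma^2}. \tag{3.6}$$

The proof is in Appendix E. The switches away from true jumps have vanishing size, but at the usual bandwidth there are of order $n^{3/5}$ of them. This quantifies the known roughness of $\widehat f$ in continuity regions.

## 4 A Procedure That Keeps Each Jump Single

The repetitions come only from the pointwise choice of side, so they can be removed without changing either fit. For $3N/2\le t\le n-3N/2$, let

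$$V(t)=\int_{t-N/2}^{t+N/2}\{2I(D(u)>0)-1\}\,du. \tag{4.1}$$

Define $\widetilde f$ by (2.2) with $V$ in place of $D$, and put $\widetilde f=\widehat f$ for the remaining $t$. Thus $\widetilde f(x)$ uses the side chosen by the majority of points within $h_n/4$ of $x$.

**Theorem 4.1** Assume (C1)–(C3), and let $h_n$ be any bandwidth, possibly data-dependent, in the range given in (C4). Then $\Delta(\widetilde f,f)\to0$ almost surely.

Moreover, for each jump point $s$, almost surely for large $n$, the estimator $\widetilde f$ has exactly one switch in $|x-s|\le h_n/4$. If the switches of $\widehat f$ there are at $t_1<\dots<t_{M_n}$, the switch of $\widetilde f$ is at

$$\widehat\nu=t_1-t_2+t_3-\dots+t_{M_n}. \tag{4.2}$$

The proof is in Appendix D. It applies equally if $D^\circ$ replaces $D$ in (4.1), so the vote can be computed from the design points.

The vote costs nothing in locating the jump. By (4.2), $\widehat\nu-ns$ is the length to the right of $ns$ on which $\widehat f$ reports the old level, minus the length to the left on which it reports the new one. Hence $|\widehat\nu-ns|$ is at most the total length on which $\widehat f$ reports the wrong level.

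## 5 Numerical Values

The numbers in this section are evaluations of the limit formulas for normal errors, not simulations. Let $\phi$ and $\Phi$ be the standard normal density and distribution function. If $u=|d|/(2\sigma)<1$ and $w=(1-u^2)^{1/2}$, integration in (3.4) gives

$$EM^\circ=1+\frac{(w+u)\phi(w-u)+(w-u)\phi(w+u)}{u^2}-2\{\Phi(w-u)-\Phi(-w-u)\}.$$

**Table 5.1:** Mean of the limiting number of fitted jumps per true jump.

| Jump size divided by $\sigma$ | 0.5 | 1 | 1.5 | 2 | 5 |
|---|---|---|---|---|---|
| $\widehat f$ | 17 | 5 | 2.78 | 2 | 1.16 |
| $\widehat f^\circ$ and $\widehat f^*$ | 7.89 | 2.15 | 1.20 | 1 | 1 |
| $\widetilde f$ | 1 | 1 | 1 | 1 | 1 |

The main example of Qiu (2003) has two jumps with $d=1$ and $\sigma=0.2$. These are well above the threshold, so at the design points each eventually appears once. Between design points, (3.5) shows that each is tripled with limiting probability $0.08$.

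For the Epanechnikov kernel, Theorem 3.4 gives $T_n\approx1.55\sqrt{n/h_n}$ and $T_n^\circ\approx0.75\sqrt{n/h_n}$.

## 6 Concluding Remarks

Choosing the one-sided fit with the smaller RSS preserves the size of each jump, but it need not preserve the number of jumps. The repetitions occupy an interval of length $o(h_n)$, so they are invisible in the known uniform consistency results. They matter when jumps are counted from the fitted curve, and the vote (4.1) removes them.

Two issues remain open. First, we have assumed equal spacing and a kernel that is positive at its center and zero at its ends. Other designs and kernels change the sawtooth of Section 2. Second, the laws in Theorem 3.2 are proved for nonrandom bandwidths. A cross-validated bandwidth depends on the errors near the jump, and we do not know whether it alters them.

## Appendix

Constants $c,C>0$ may change from line to line. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-A})$ for every $A$. We use the following consequence of Rosenthal's inequality (Petrov 1995). If $X_1,\dots,X_r$ are independent and centered, with uniformly bounded moments of each order, then

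$$E|X_1+\dots+X_r|^A\le C_Ar^{A/2}\qquad(A\ge2). \tag{A.1}$$

### A Proof of Theorem 3.1

Put $\gamma=1/50$. Let $\Omega_n$ be the event that every block $B$ of consecutive indices satisfies

$$\Big|\sum_{i\in B}\epsilon_i\Big|+\Big|\sum_{i\in B}(\epsilon_i^2-\sigma^2)\Big|\le n^{\alpha\gamma}|B|^{1/2}.$$

By (A.1) and a union bound, $\Omega_n$ holds w.o.p., and hence almost surely for all large $n$. Note that $n^{\alpha\gamma}\le N^\gamma$.

The rest of this appendix is a deterministic argument on $\Omega_n$, and each $o(1)$ is bounded by a nonrandom null sequence. Since $\Omega_n$ does not involve $h_n$, the argument also applies path by path to data-dependent bandwidths.

Consider either window at $t$, and write $u_i=|i-t|/N$ and $f_i=f(i/n)$. For continuous $\psi$ on $[0,1]$, uniformly in $t$,

$$\begin{aligned}&N^{-1}\sum\psi(u_i)\to\int_0^1\psi,&&N^{-1}\sum\psi(u_i)\epsilon_i^2\to\sigma^2\int_0^1\psi,\\ &N^{-1}\sum\psi(u_i)\epsilon_i\to0,&&N^{-1}\sum\psi(u_i)f_i\epsilon_i\to0.\end{aligned} \tag{A.2}$$

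This follows by approximating $\psi$ and $f$ uniformly by step functions.

Let $\|g\|^2=\sum k(u_i)g_i^2$, and let $\Pi$ be the projection onto lines in this norm. The Gram matrix of $(1,u_i)$, divided by $N$, has a positive definite limit. Therefore, with suprema taken over the window,

$$\sup|\Pi g|\le CN^{-1}\sum|g_i|,\qquad \sup|\Pi\epsilon|=o(1). \tag{A.3}$$

For a block $B$ in the window, summation by parts gives

$$\|\Pi(\epsilon1_B)\|\le CN^\gamma(|B|/N)^{1/2}. \tag{A.4}$$

Let $\rho=f-\Pi f$, which is nonrandom and uniformly bounded. The RSS of the window is

$$R=\|\rho+\epsilon\|^2-\|\Pi\epsilon\|^2=\|\rho\|^2+N\sigma^2\int_0^1k+o(N). \tag{A.5}$$

Now put $\nu=ns$ and $t=\nu+\tau N$ with $|\tau|\le1$. In both windows, $f_i=f(s-)+dI(i\ge\nu)+o(1)$. Thus, uniformly in $\tau$,

$$\frac{D(t)}N=-\operatorname{sgn}(\tau)\,d^2\,\Gamma(|\tau|)+o(1),\qquad \Gamma(\tau)=\min_{a_0,a_1}\int_0^1\{I(u<\tau)-a_0-a_1u\}^2k(u)\,du. \tag{A.6}$$

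The function $\Gamma$ is Qiu's $C_\tau^2$ in our units. It is continuous, and it is positive on $(0,1)$. The same expansion holds for $\overline D$, the value of $D$ computed from noiseless data.

We can therefore choose $\delta_n\to0$ so slowly that $\delta_nN\to\infty$ and

$$-\operatorname{sgn}(\tau)D(t)\ge N^{3/4},\qquad-\operatorname{sgn}(\tau)\overline D(t)\ge N^{3/4}\qquad\text{for }\ \delta_n/2\le|\tau|\le1-\delta_n/2. \tag{A.7}$$

Since $k$ is Lipschitz, $w_r-w_l=O(1)$, and so $D^*-D=-(w_r-w_l)R_l/w_l=O(1)$. This proves (i) for all three selection functions.

If $|\tau|\le2\delta_n$, all but $o(N)$ indices of the left window lie to the left of $\nu$. By (A.3), the left fitted line is $f(s-)+o(1)$ throughout its window. Likewise the right fitted line is $f(s)+o(1)$. This proves (ii).

If $\delta_n\le|\tau|\le1-\delta_n$, the selected window lies on the same side of $\nu$ as $t$. If $1-\delta_n\le|\tau|\le1$, both windows do so, apart from $o(N)$ indices. In either case (A.3) gives (iii). ∎

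We call $|\tau|\le\delta_n$ the *core*. For integers $j$, write $\eta_j=\eta_j(d)$ if $j\ge\nu$ and $\eta_j=\eta_j(-d)$ otherwise.

**Lemma A.1** On $\Omega_n$, the following hold uniformly over the cells $(j-1,j]$ that meet the core.

(a) $D$ is Lipschitz on the cell, and $D'=2\sigma^2+o(1)$ almost everywhere.

(b) $D(j)-D(j+)=\eta_j+2\sigma^2+o(1)(1+|\epsilon_j|)$, and $D(j)-D(j+)\ge d^2/2-o(1)$.

(c) $D^*(t)=D(j)-\sigma^2+o(1)$ on the cell.

*Proof.* (a) Within a cell no index changes sides. The weights are Lipschitz in $t$ because $k(1)=0$. The family of lines over which (2.1) is minimized does not depend on $t$, so only the weights contribute to the derivative of the minimum. With $r_i$ denoting the residuals,

$$R_l'=N^{-1}\sum_{i<t}k'(u_i)r_i^2,\qquad R_r'=-N^{-1}\sum_{i\ge t}k'(u_i)r_i^2.$$

The proof of (ii) shows that $N^{-1}\sum(r_i-\epsilon_i)^2=o(1)$ in each window. Now use (A.2) and $\int_0^1k'=-1$.

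(b) If $F_1=F_0+g$, and $\theta_0$ and $\theta_1$ minimize $F_0$ and $F_1$, then

$$g(\theta_1)\le\min F_1-\min F_0\le g(\theta_0).$$

Apply this on each side with $g=(y_j-a_0)^2$, the term that moves between the two sums at $t=j$. The intermediate value theorem and (ii) give

$$D(j)-D(j+)=(y_j-a)^2+(y_j-a')^2,\qquad a=f(s-)+o(1),\quad a'=f(s)+o(1).$$

Expanding yields the first claim. The right side is at least $(a-a')^2/2$, which yields the second.

(c) The function $w_r-w_l$ equals 1 at $t=j$ and has derivative $2+o(1)$ on the cell. Also $R_l/w_l=\sigma^2+o(1)$. Hence

$$D^*(t)=D(j)-2\sigma^2(j-t)-\sigma^2\{1-2(j-t)\}+o(1)=D(j)-\sigma^2+o(1).\qquad∎$$

### B A Local Limit Lemma

Let $j$ be an integer in $[N,n-N]$. Put $\omega_{ij}=k(|i-j|/N)$ for $i\ge j$ and $\omega_{ij}=-k(|i-j|/N)$ for $i<j$. By (A.5),

$$D(j)=Q_j-Y_j,\qquad Q_j=\sum_i\omega_{ij}(\rho_{ij}+\epsilon_i)^2,\qquad Y_j=\|\Pi_r\epsilon\|^2-\|\Pi_l\epsilon\|^2, \tag{B.1}$$

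where the $\rho_{ij}$ are the noiseless residuals of the two windows at $j$. By (A.4), $|Y_j|\le CN^{2\gamma}$ on $\Omega_n$.

Let $\mu_j=EQ_j=\overline D(j)+\sigma^2$ and $v_j^2=\operatorname{Var}Q_j$. The function $\rho\mapsto\operatorname{Var}\{(\rho+\epsilon_1)^2\}$ is continuous and positive, so $v_j^2\asymp N$. Let $\phi_j$ and $\Phi_j$ be the normal density and distribution function with mean $\mu_j$ and variance $v_j^2$. Finally, put

$$p_j=\phi_j(0),\qquad \ell=\lfloor N^{1/2}\rfloor,\qquad \mathbf e_j=(\epsilon_j,\dots,\epsilon_{j+\ell-1}).$$

The next lemma says that, near zero, $D(j)$ is almost uniformly distributed and almost independent of the errors that drive its next $\ell$ steps.

**Lemma B.1** Assume (C1)–(C4). There are random variables $Z_j$, each depending only on the errors within distance $N$ of $j$, such that $\max_j|D(j)-Z_j|\le N^{-1/5}$ on $\Omega_n$ for large $n$. For fixed $b>0$,

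$$E\Psi(Z_j,\mathbf e_j)=p_j\int E\Psi(z,\mathbf e_j)\,dz+O(N^{-0.7}), \tag{B.2}$$

uniformly in $j$ and in measurable functions $0\le\Psi\le1$ that vanish for $|z|>b$.

*Proof.* Write $Q_j=L+U+Q'$, where $L$ and $U$ are the centered contributions of the indices $j,\dots,j+\ell-1$ and $j+\ell,\dots,j+2\ell-1$, respectively. Let $Y'$ be $Y_j$ computed with these $2\ell$ errors set to zero. Put

$$W=Q'-Y',\qquad Z_j=L+U+W.$$

Then $\mathbf e_j$, $U$ and $W$ are independent, and $L$ is a function of $\mathbf e_j$. By (A.4), on $\Omega_n$ we have $|Y'|\le CN^{2\gamma}$ and $|Y_j-Y'|\le CN^{2\gamma-1/4}$. This proves the first claim.

The Berry–Esseen theorem bounds the Kolmogorov distance between a sum of independent variables and the normal law with the same mean and variance by $C\sum E|X_i-EX_i|^3/(\sum\operatorname{Var}X_i)^{3/2}$ (Petrov 1995). For $Q'$ this bound is $O(N^{-1/2})$. Moreover, $EQ'=\mu_j$, $\operatorname{Var}Q'=v_j^2\{1+O(N^{-1/2})\}$, and $|W-Q'|\le CN^{2\gamma}$ w.o.p. The distribution function of $W$ therefore satisfies

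$$\sup|F_W-\Phi_j|\le CN^{2\gamma-1/2}. \tag{B.3}$$

Next we show that $U$ smooths this estimate. The error density is bounded below on some interval. For the indices in $U$, the $\rho_{ij}$ are bounded and $\omega_{ij}\in[1/2,2]$. A change of variable shows that each summand of $U$ has density at least $c$ on some interval of length $c$. Its law is thus a mixture in which a uniform law of fixed length has fixed positive weight.

Except with probability $e^{-c\ell}$, at least $c\ell$ summands are drawn from their uniform components. A sum of $r$ such uniform variables has a unimodal density bounded by $Cr^{-1/2}$. Hence, apart from a mass of at most $e^{-c\ell}$, the law of $U$ has a density $g$ whose total variation as a function is $O(N^{-1/4})$.

Integration by parts and (B.3) give

$$\sup_z\Big|\int g(z-w)\,dF_W(w)-\int g(z-w)\phi_j(w)\,dw\Big|\le CN^{2\gamma-3/4}=CN^{-0.71}.$$

The density $\phi_j$ has Lipschitz constant $O(1/N)$, and $E|U|=O(N^{1/4})$. So, apart from the same small mass, the conditional density of $Z_j$ given $\mathbf e_j$ is

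$$p_j+O\{N^{-0.71}+(|z|+|L|)/N\}.$$

Since $E|L|=O(N^{1/4})$, this proves (B.2). ∎

### C Proof of Theorem 3.2

*Step 1: the weights $p_j$.* The proof of Lemma A.1 also applies to noiseless data, with $\sigma=0$. It gives $\mu_{j+1}-\mu_j=-d^2+o(1)$ in the core. By (A.7), $\mu_j$ falls across the core from above $N^{3/4}/2$ to below $-N^{3/4}/2$. Hence

$$J=\{j\text{ in the core}:|\mu_j|\le N^{0.6}\}$$

is a block of $O(N^{0.6})$ integers.

In the core, $N^{-1}\sum_i\rho_{ij}^2=o(1)$, so uniformly

$$v_j^2\sim v^2:=2N\sigma^4(\kappa-1)\int_0^1k^2.$$

Thus $d^2\sum_{j\in J}p_j$ is asymptotically a Riemann sum for the normal density, and it tends to 1. Define

$$\pi_n=\sum_{j\in J,\ j\ge\nu}p_j\Big/\sum_{j\in J}p_j.$$

Suppose that $f$ has a bounded second derivative on each side of $s$ and $h_n=O(n^{-1/5})$. At $j=\lceil\nu\rceil$ neither window straddles the jump, so $\rho_{ij}=O(h_n^2)$ and $\mu_j=O(1+Nh_n^4)=O(1)$. It follows that $\pi_n\to1/2$. If instead the errors are symmetric, then $\eta_1(d)$ and $\eta_1(-d)$ have the same law, and the value of $\pi_n$ is immaterial.

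Summing (B.2) over $J$ gives, for functions $\Psi_j$ as in Lemma B.1,

$$\sum_{j\in J}E\Psi_j(Z_j,\mathbf e_j)=\sum_{j\in J}p_j\int E\Psi_j(z,\mathbf e_j)\,dz+o(1). \tag{C.1}$$

By (A.1) and (B.1), w.o.p. $|D(j)-\mu_j|\le N^{0.55}$ for all $j$. So w.o.p. every core integer with $|D(j)|\le3\sigma^2$ lies in $J$. Below we ignore events whose complements hold w.o.p., since they contribute $o(1)$ to every sum.

*Step 2: reduction to the values at integers.* By Theorem 3.1(i), each of the three counts equals $1+2G$, where $G$ is the corresponding number of backward switches in the core.

By (C.1), for any null sequence $\theta_n$, the probability that some $D(j)$ in the core lies within $\theta_n$ of $\{0,\sigma^2,2\sigma^2\}$ tends to zero. By Lemma A.1(c), with probability tending to one, $D^*$ therefore has constant sign on each cell of the core.

By Lemma A.1(a) and (b), $D$ can cross zero upward only inside a cell, and at most once in each cell. It does so in $(j-1,j]$ exactly when

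$$0<D(j)<D(j)-D((j-1)+)=2\sigma^2+o(1).$$

Hence, with probability tending to one, $G=\sum_{j\in J}\chi_j$, where

$$\chi_j=\begin{cases}\chi(D(j),D(j+1))&\text{for }\widehat f,\\ \chi^\circ(D(j),D(j+1))&\text{for }\widehat f^\circ,\\ \chi^\circ(D(j)-\sigma^2,D(j+1)-\sigma^2)&\text{for }\widehat f^*.\end{cases}$$

Here we used $D(j+1)\le D(j)+2\sigma^2+o(1)$, which shows that $\chi_j=1$ implies $|D(j)|\le3\sigma^2$ in all three cases.

A sequence of zeros and ones contains at least $r$ ones exactly when it has an $r$th one from the end. Therefore

$$P(G\ge r)=\sum_{j\in J}P\Big(\chi_j=1,\ \sum_{i\in J,\ i\ge j}\chi_i=r\Big)+o(1). \tag{C.2}$$

*Step 3: truncation.* By Lemma A.1,

$$D(j+1)-D(j)=-\eta_j+o(1)(1+|\epsilon_j|). \tag{C.3}$$

Fix $\theta>0$ so small that the independent variables $\eta_j'=\eta_j-\theta(1+|\epsilon_j|)$ have mean at least $d^2/2$. For large $n$, if $\chi_j=\chi_{j+i}=1$, then

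$$\eta_j'+\dots+\eta_{j+i-1}'\le6\sigma^2. \tag{C.4}$$

By (A.1), this event has probability at most $C_Ai^{-A}$ for every $A$. A union bound excludes all $i>\ell$ w.o.p.

For $i\le\ell$, the event (C.4) depends only on $\mathbf e_j$. Fix an integer $m$. By (C.1), the expected number of $j\in J$ such that $|Z_j|\le3\sigma^2+1$ and (C.4) holds for some $m<i\le\ell$ is at most $C\sum_{i>m}i^{-2}+o(1)$. Thus (C.2) becomes

$$P(G\ge r)=\sum_{j\in J}P\Big(\chi_j=1,\ \sum_{i=0}^m\chi_{j+i}=r\Big)+O(1/m)+o(1). \tag{C.5}$$

*Step 4: passage to the random walk.* By (B.2), the indices within $m+2$ of $\nu$ contribute $O(mN^{-1/2})$ to (C.5). For every other $j$, the variables $\eta_j,\dots,\eta_{j+m}$ are i.i.d. copies of $\eta_1(d)$ if $j\ge\nu$, and of $\eta_1(-d)$ if $j<\nu$.

By (C.3) and Lemma B.1, there is a null sequence $\theta_n$ such that, for $0\le i\le m+1$,

$$\big|D(j+i)-\{Z_j-(\eta_j+\dots+\eta_{j+i-1})\}\big|\le\theta_n(1+|\epsilon_j|+\dots+|\epsilon_{j+m}|).$$

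Replace each $D(j+i)$ in the $j$th event of (C.5) by the expression in braces. The event can change only if $|Z_j|\le3\sigma^2+1$ and one of these expressions is within the displayed error of $\{0,\sigma^2,2\sigma^2\}$. This confines $Z_j$ to a set that depends on $\mathbf e_j$ and has expected length $O(\theta_n)$. By (C.1), the total change is $o(1)$.

Applying (C.1) to the modified events shows that, for $\widehat f$, the sum in (C.5) equals

$$\pi_nq_{r,m}(d)+(1-\pi_n)q_{r,m}(-d)+o(1),$$

where $q_{r,m}$ is (3.1) with the series stopped at $i=m$. For $\widehat f^\circ$ and $\widehat f^*$ the same holds with $\chi^\circ$, because a shift by $\sigma^2$ does not change the integral over $z$.

Since $S_i\to\infty$ almost surely, the series in (3.1) has finitely many nonzero terms. The integrand vanishes for $|z|>2\sigma^2$. By dominated convergence, $q_{r,m}\to q_r$, and likewise for $q_r^\circ$. Letting $m\to\infty$ proves (3.2) and its two analogues.

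*Step 5: the means.* Summing (3.1) over $r$ gives

$$\sum_{r\ge1}q_r(a)=\frac{2\sigma^2}{a^2},\qquad \sum_{r\ge1}q_r^\circ(a)=\frac1{a^2}\int P\{\eta_1(a)<z<0\}\,dz=\frac{E\eta_1(a)^-}{a^2}.$$

The limiting tail probabilities are summable, so the limit laws are proper. Formulas (3.3) and (3.4) follow from $EM=1+2\sum_{r\ge1}P(M\ge2r+1)$ and the same identity for $M^\circ$. ∎

### D Proofs of Theorems 3.3 and 4.1

We first establish two facts on $\Omega_n$. They hold for any of our estimators that has the properties listed in Theorem 3.1.

**Fact 1.** Fix $\beta>0$. If there is exactly one switch in the core of each of the finitely many jumps with $|d|\ge\beta$, then the distance (1.2) is at most $C\beta+o(1)$.

Indeed, by (C1), $f$ oscillates by at most $2\beta$ on every sufficiently short interval that avoids these jumps. By (A.3), the estimation error is at most $C\beta+o(1)$ at points farther than $h_n/2$ from them, whichever side is selected. Let $\lambda$ be the identity at those points. On each remaining interval $|x-s|\le h_n/2$, let $\lambda$ be piecewise linear and send the switch to $s$. On that interval, both the estimator and $f\circ\lambda$ equal $f(s-)+o(1)$ before the switch and $f(s)+o(1)$ after it.

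**Fact 2.** Fix a jump point $s$. Suppose that, in its core, the right fit is selected on an interval and the left fit on a later interval, both of positive length. Then, for large $n$, the distance (1.2) is at least a positive constant depending only on $f$ and $s$.

Choose $\theta>0$ so that $f$ is within $|d|/4$ of $f(s-)$ on $[s-2\theta,s)$ and within $|d|/4$ of $f(s)$ on $[s,s+2\theta]$. Suppose that the distance is less than $\min(\theta,|d|/2)$. By Theorem 3.1(ii), some increasing $\lambda$ then satisfies $\lambda\ge s$ almost everywhere on the first interval and $\lambda<s$ almost everywhere on the second. This is impossible.

*Proof of Theorem 3.3.* With probability tending to one, three or more switches in a core produce the intervals required by Fact 2. For $\widehat f$ this follows from Lemma A.1(a), for $\widehat f^\circ$ it is immediate, and for $\widehat f^*$ it follows from Step 2 of Appendix C.

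If $f$ is continuous, Fact 1 gives consistency. If $f$ has a jump, every subsequential limit law of $M_n$ has mean greater than 1 by (3.3). Hence $\liminf P(M_n\ge3)>0$, and Fact 2 completes the proof of (i).

Under the assumptions of (iii), formula (2.3) gives $E\eta_1(\pm d)^->0$. The same argument with (3.4) proves (iii).

If $|d|\ge2\sigma$, then $\eta_1(\pm d)\ge0$, so $q_1^\circ(\pm d)=0$. Thus $M_n^\circ=M_n^*=1$ with probability tending to one, and Fact 1 gives the first part of (ii). If $|d|>2\sigma$, Lemma A.1 gives

$$D(j+1)-D(j)\le2\sigma^2-d^2/2+o(1)<0$$

throughout the core, on $\Omega_n$ for large $n$. Hence $M_n^\circ=1$ almost surely for large $n$, and Fact 1 gives the second part. ∎

*Proof of Theorem 4.1.* Work on $\Omega_n$ near a fixed jump, with $n$ so large that $\delta_n\le1/6$. In the $\tau$ scale, the voting interval is $[\tau-1/2,\tau+1/2]$.

If $-1+2\delta_n\le\tau\le-2\delta_n$, this interval meets $[-1+\delta_n,-\delta_n]$ in a length of at least $1/2+\delta_n$. Theorem 3.1(i) then gives $V>0$. In the same way, $V<0$ for $2\delta_n\le\tau\le1-2\delta_n$.

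If $|\tau|\le2\delta_n$, the voting interval contains the core and lies inside $[-1+\delta_n,1-\delta_n]$. In the $t$ scale, the part of it on which $D>0$ has length

$$t_1-(t-N/2)+(t_3-t_2)+\dots+(t_{M_n}-t_{M_n-1})=\widehat\nu-t+N/2.$$

So $V(t)=2(\widehat\nu-t)$ there. Since $t_1\le\widehat\nu\le t_{M_n}$, there is exactly one switch, and it is at $\widehat\nu$.

We have shown that $\widetilde f$ has property (i) of Theorem 3.1 with $2\delta_n$ in place of $\delta_n$. Properties (ii) and (iii) follow as in Appendix A. Fact 1 gives $\limsup\Delta(\widetilde f,f)\le C\beta$ almost surely for every $\beta>0$. Only arguments on $\Omega_n$ have been used, so the bandwidth may depend on the data. ∎

### E Proof of Theorem 3.4

The total number of switches is twice the number of backward switches, up to $O(1)$. Let $\mathcal J$ be the set of integers in $[N+1,n-N-1]$ whose distance from $ns$ exceeds $N+1$ for every jump point $s$. Then $|\mathcal J|\sim n$.

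The cores contribute $O_P(1)$ switches by Theorem 3.2, and the ranges in Theorem 3.1(i) contribute none. At every other $t$, both fitted lines equal $f(t/n)+o(1)$ on their windows. The proof of Lemma A.1(a) and (b) then applies with $d=0$, and the drops at integers remain nonnegative.

Each such cell therefore contains at most one backward switch, and contains one only if $|D(j)|\le3\sigma^2$. By Lemma B.1, the $O(N)$ such cells with indices outside $\mathcal J$ contribute $O_P(N^{1/2})=o_P(nN^{-1/2})$ switches.

For $j\in\mathcal J$ we have $\rho_{ij}=O(h_n^2)$. Hence $\mu_j=O(1)$, $v_j\sim v$ and $p_j\sim(2\pi v^2)^{-1/2}$, uniformly in $j$. The replacement argument of Step 4 of Appendix C, with $m=0$ and (B.2) summed over $\mathcal J$, shows that the numbers of backward switches of $\widehat f$ and $\widehat f^\circ$ differ by $o_P(nN^{-1/2})$ from

$$X=\sum_{j\in\mathcal J}\chi(Z_j,Z_j-\eta_j(0))\quad\text{and}\quad X^\circ=\sum_{j\in\mathcal J}\chi^\circ(Z_j,Z_j-\eta_j(0)),$$

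respectively. Since $E\eta_1(0)^-=E|\epsilon_1^2-\sigma^2|$, formula (B.2) gives

$$EX\sim\frac{2\sigma^2n}{\sqrt{2\pi}\,v},\qquad EX^\circ\sim\frac{E|\epsilon_1^2-\sigma^2|\,n}{\sqrt{2\pi}\,v}. \tag{E.1}$$

It remains to bound the variances. Terms whose indices differ by more than $2N$ are independent. Put $Q_j^0=\sum_i\omega_{ij}\epsilon_i^2$. Since $Nh_n^4=O(1)$, inequality (A.1) gives $|Q_j-Q_j^0|\le N^{2\gamma}$ w.o.p. Thus, w.o.p., a nonzero term of $X$ or $X^\circ$ requires $|Q_j^0|\le H:=CN^{2\gamma}$.

Esseen's (1966) concentration inequality states that, for a random vector $\mathbf Q$ in $\mathbb R^2$ with characteristic function $\varphi$,

$$P(\|\mathbf Q\|_\infty\le H)\le CH^2\int_{\|\theta\|_\infty\le1/H}|\varphi(\theta)|\,d\theta.$$

Take $\mathbf Q=(Q_j^0,Q_{j'}^0)$ with $0<j'-j\le2N$, and write $\omega_j=(\omega_{ij})_i$. Near zero, the characteristic function of $\epsilon_1^2$ has modulus at most $e^{-cu^2}$. On the range of integration we therefore have

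$$|\varphi(\theta)|\le\exp(-c|\theta_1\omega_j+\theta_2\omega_{j'}|^2).$$

The integral is at most $C$ divided by the square root of the Gram determinant of $\omega_j$ and $\omega_{j'}$. These vectors have equal length, so that determinant is $|\omega_j+\omega_{j'}|^2|\omega_j-\omega_{j'}|^2/4$.

For $i\ge j'$ both coordinates are nonnegative, which gives $|\omega_j+\omega_{j'}|^2\ge cN$. For $j\le i<j'$ we have $\omega_{ij}\ge0\ge\omega_{ij'}$, which gives $|\omega_j-\omega_{j'}|^2\ge c(j'-j)$. Consequently,

$$P(|Q_j^0|\le H,\ |Q_{j'}^0|\le H)\le\frac{CH^2}{\sqrt{N(j'-j)}}.$$

Summing over pairs shows that $X$ and $X^\circ$ have variances $O(nN^{4\gamma})$. This is $o(n^2/N)$, because $N=O(n^{4/5})$ and $\gamma=1/50$. Hence $X/EX$ and $X^\circ/EX^\circ$ tend to 1 in probability. Substituting $N=nh_n/2$ and $\int_0^1k^2=\int K^2/K(0)^2$ into (E.1) gives (3.6). ∎
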